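\documentclass[conference,letter]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{\mathrm{d_H}}

\begin{document}

\title{On the List Size of Locally Repairable Codes\\ Beyond the Johnson Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locally repairable codes (LRCs) of length $n$ and distance $d$ with $\mu$ disjoint repair sets of size $n_l$ and local distance $\rho\ge d/\mu$. We show that a ball of radius $(1-\varepsilon)\tau^*$ contains at most $\binom{\mu}{\lceil d/\rho\rceil-1}/\varepsilon$ codewords, where $\tau^*$ is at least the radius in the theorem of Holzbaur and Wachter-Zeh. This removes the product of local list sizes from their bound, and a corresponding decoder is given for Tamo--Barg codes over every field. For fixed $d/n<\rho/n_l$ and growing $\mu$, lists are shown to stay polynomial for any constant multiple of $\sqrt{nn_l}$ errors beyond the Johnson radius. For long repair sets and large alphabets, with $\rho/n_l<1$ and a non-integer $d/n_l$ fixed, we prove that $\tau^*$ and the order $1/\varepsilon$ are optimal, and we determine the order of growth in $\mu$ at all but finitely many radii below $\tau^*$.
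\end{abstract}

\section{Introduction}

Large storage systems lose servers routinely, so their data is encoded in such a way that a lost symbol can be rebuilt from a small repair set. The distance of these \emph{locally repairable codes} (LRCs) obeys a Singleton-like bound \cite{GHSY,KPLK}, which is met by the subcodes of Reed--Solomon (RS) codes due to Tamo and Barg \cite{TB}. When symbols are corrupted rather than lost, one may ask for all codewords near the received word. The distance alone guarantees a short list up to the Johnson radius \cite{Johnson}, and for RS codes this list can be found efficiently \cite{GS99}.

Holzbaur and Wachter-Zeh \cite{HW} showed that an LRC of distance $d$ and local distance $\rho$ is list decodable up to $d/\rho$ times the Johnson radius of its local codes. Their bound contains one local list size for each repair set that is decoded locally, and they obtain polynomial lists when the number $\mu$ of repair sets is constant. The best bounds we know of for general LRCs are in their later paper with Puchinger \cite{HPW}. It takes the alphabet size into account, observes that the list bound is not tight, and gives a refinement in which the exponential factors remain \cite[Remark~6]{HPW}. More recently, RS codes of constant rate over prime fields have been list decoded up to capacity \cite{BCPZZ,Jer}. For Tamo--Barg codes with such a supercode, this gives a larger radius than those studied here. It does not cover general LRCs, and in fixed characteristic some RS codes have superpolynomial lists just beyond the Johnson radius \cite{AGG}.

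In this paper, we remove the product of local list sizes from the bound of \cite{HW} (Theorem~\ref{th:main}) and from its decoder (Theorems~\ref{th:alg} and~\ref{th:tb}). Lists are then polynomial at the full radius whenever $\mu=O(\log n)$ or $d/\rho=O(1)$. For fixed relative distances $d/n<\rho/n_l$ and growing $\mu$, where $n_l$ is the size of a repair set, we give a new radius for polynomial lists. It exceeds the Johnson radius by any constant multiple of $\sqrt{nn_l}$ (Theorem~\ref{th:many}). This last result is combinatorial and comes without an efficient decoder. Theorems~\ref{th:lower}--\ref{th:exp} show in which sense the bounds are tight over large alphabets. In particular, for long repair sets and fixed parameter ratios we find the exact exponent of $\mu$ in the list size, outside of some boundary cases. As in \cite{HW}, the repair sets are disjoint throughout.

Several ideas are borrowed. Local decoding followed by shortening is the method of \cite{HW}. Weighting inner codewords by their gap to the Johnson radius goes back to Guruswami and Sudan \cite{GS02}, and the common threshold in our decoder is that of Forney \cite{Forney}. Lemma~\ref{lem:lp} adapts the linear programming method of \cite{MRRW,KL}. Our random constructions extend the usual proof that the Johnson bound is tight \cite[Sec.~4.3]{GRS}.

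\section{Preliminaries}

\subsection{Notations and Definitions}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. A code is a set $\C\subseteq\Sigma^n$ over a finite alphabet, and need not be linear. The largest number of codewords within Hamming distance $t$ of a word is denoted by $\ell_\C(t)$. The Johnson radius for length $N$ and distance $D$ is
\[
J(N,D)=N-\sqrt{N(N-D)},
\]
with $J(N,D)=\infty$ for $N<D$. It is nonincreasing in $N$, and $J(sN,sD)=sJ(N,D)$.

\subsection{Locally Repairable Codes}

\begin{definition}[Locality]
Let $[n]$ be partitioned into repair sets $H_1,\dots,H_\mu$ of size $n_l$. A code $\C$ of distance at least $d$ is an LRC with parameters $(\mu,n_l,\rho,d)$ if its restriction $\C_i$ to each $H_i$ has distance at least $\rho$, where $1\le\rho\le n_l$.
\end{definition}

The restriction of a word $w$ to $H_i$ is written $w_i$. To \emph{shorten} $\C$ in some repair sets means to keep the codewords with prescribed values there and to delete these positions. This preserves $n_l$, $\rho$ and $d$. With $r=n_l-\rho+1$, a linear LRC of dimension $k$ satisfies \cite{GHSY,KPLK}
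\begin{equation}\label{eq:singleton}
d\le n-k+1-(\lceil k/r\rceil-1)(\rho-1),
\end{equation}
and it is called \emph{optimal} if equality holds.

We assume $1\le d\le\mu\rho$, since otherwise \cite{HW} gives only the Johnson radius. We put $\tau_J=J(n,d)$, $\tau_l=J(n_l,\rho)$ and
\begin{equation}\label{eq:taustar}
b=\lceil d/\rho\rceil-1,\qquad \tau^*=\min\{(b+1)\tau_l,\ J(bn_l,d)\}.
\end{equation}
The radius of \cite[Thm.~1]{HW} is $\tau_g=\frac d\rho\tau_l=J(\frac d\rho n_l,d)$, so $\tau^*\ge\tau_g\ge\tau_J$. The radius $\tau^*$ itself is not new: it is the limit, for long repair sets, of the integer refinement in \cite[Remark~7]{HPW}. The list bound at radius $\tau_g$ in \cite{HW,HPW} is
\begin{equation}\label{eq:old}
\binom{\mu}{\sigma}\,\ell_l^{\,\sigma}\,\ell_s,\qquad \sigma=\mu-\lfloor d/\rho\rfloor,
\end{equation}
where $\ell_l$ and $\ell_s$ are the list sizes of the local and shortened codes.

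\section{List Decoding of LRCs}

\subsection{New Bound on the List Size}

Instead of counting the codewords in a ball, we weight them by their distance from its boundary. Define the \emph{soft list size}
\[
S_\C(\tau)=\max_w\sum_{c\in\C}\Big(1-\frac{\dH(c,w)}{\tau}\Big)_+ .
\]
It is nondecreasing in $\tau$, and for $t<\tau$ we have
\begin{equation}\label{eq:softhard}
\ell_\C(t)\le\frac{\tau}{\tau-t}\,S_\C(\tau).
\end{equation}

Suppose that $L$ distinct words at mutual distance at least $D$ coincide outside a set $X$ of positions, and that $m_x$ of them differ from $w$ in position $x$. Two words that agree with $w$ in $x$ agree with each other there. Counting ordered pairs thus gives
\begin{equation}\label{eq:pairs}
L(L-1)D\le\sum_{x\in X}m_x(2L-1-m_x).
\end{equation}
The first lemma is the average-radius Johnson bound in the form that we need.

\begin{lemma}\label{lem:soft}
A code $\C$ of length $N$ and distance at least $D$ has $S_\C(\tau)\le1$ for all $\tau\le J(N,D)$.
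\end{lemma}
\begin{IEEEproof}
We may assume that $D\le N$, that $\tau=J(N,D)$, and that $L\ge2$ codewords are at distance less than $\tau$ from $w$. Let $E$ be the sum of these distances. We must show that $E\ge(L-1)\tau$. By \eqref{eq:pairs} and Cauchy--Schwarz, $L(L-1)D\le(2L-1)E-E^2/N$, and the right side is strictly increasing for $E\le(L-1)N$. So $E<(L-1)\tau$ would give
\[
LD<(2L-1)\tau-(L-1)\frac{\tau^2}{N}=LD-\tau\Big(1-\frac\tau N\Big),
\]
where we used $D=2\tau-\tau^2/N$. This contradicts $\tau\le N$.
\end{IEEEproof}

The next lemma shows that a nearby codeword keeps enough weight when its local weights are multiplied.

\begin{lemma}\label{lem:ineq}
Let $b\le h\le\mu$, and let $x_1,\dots,x_\mu\ge0$ satisfy $\eta:=b+1-\sum_ix_i>0$. Then
\[
\sum_{\substack{T\subseteq[\mu]\\|T|=\mu-h}}\Big(\eta+\sum_{i\in T}x_i\Big)\prod_{i\in T}(1-x_i)_+\ \ge\ \binom{\mu-b}{\mu-h}\eta .
\]
\end{lemma}
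\begin{IEEEproof}
Put $u=\mu-h$, $\kappa=\mu-b$ and $g_i=(1-x_i)_+$. Let $Y$ be a sum of independent Bernoulli variables $Y_i$ with means $g_i$. Its mean satisfies $\bar y\ge\mu-\sum_ix_i=\kappa-1+\eta$.

If $\bar y>\kappa$, the left side is at least $\eta\sum_T\prod_{i\in T}g_i=\eta\,\E\binom Yu$. The sequence $\binom yu$, $y=0,1,\dots$, is convex and nondecreasing, so Jensen's inequality gives $\E\binom Yu\ge\binom\kappa u$.

Now let $\bar y\le\kappa$. As $x_i\ge1-g_i$, the term indexed by $T$ is at least
\[
\Big(\eta+\sum_{i\in T}(1-g_i)\Big)\prod_{i\in T}g_i=\E\Big[(\eta+Y-\bar y)\prod_{i\in T}Y_i\Big].
\]
The left side is therefore at least $\E\big[(\eta+Y-\bar y)\binom Yu\big]$. The factor $\eta+Y-\bar y$ is positive for $Y\ge\kappa$ and nonpositive for $Y\le\kappa-1$. Hence
\[
(\eta+Y-\bar y)\Big(\binom Yu-\binom\kappa u\Big)\ge0
\]
for every value of $Y$. Taking expectations proves the claim.
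\end{IEEEproof}

We can now state the main result.

\begin{theorem}[List Size of LRCs]\label{th:main}
Let $\C$ be an LRC, let $b\le h\le\mu$ and $\tau>0$. Let $S_l=\max_iS_{\C_i}(\tau/(b+1))$, and let $S_s$ be the maximum of $S_{\C'}(\tau)$ over all codes $\C'$ obtained by shortening $\C$ in $\mu-h$ repair sets. Then
\begin{equation}\label{eq:general}
S_\C(\tau)\le\frac{\binom\mu b}{\binom hb}\,S_l^{\,\mu-h}\,S_s .
\end{equation}
If $\tau\le\min\{(b+1)\tau_l,J(hn_l,d)\}$, then $S_\C(\tau)\le\binom\mu b/\binom hb$. In particular, for all $t<\tau^*$,
\begin{equation}\label{eq:main}
\ell_\C(t)\le\binom\mu b\frac{\tau^*}{\tau^*-t}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $w$ and put $x_i(c)=(b+1)\dH(c_i,w_i)/\tau$. For a set $T$ of $\mu-h$ indices, group the codewords by their values $(c_i)_{i\in T}$. Each group is a shortened code, so
\[
\sum_{c\in\C}\Big(1-\sum_{i\notin T}\frac{x_i(c)}{b+1}\Big)_+\prod_{i\in T}(1-x_i(c))_+\le S_l^{\,\mu-h}S_s .
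\]
For $\dH(c,w)<\tau$, let $\eta=(b+1)(1-\dH(c,w)/\tau)$. The first factor in the term of $c$ then equals $(\eta+\sum_{i\in T}x_i(c))/(b+1)$. Summing over $T$ and applying Lemma~\ref{lem:ineq} to each such $c$ gives
\[
\binom{\mu-b}{\mu-h}\sum_{c\in\C}\Big(1-\frac{\dH(c,w)}\tau\Big)_+\le\binom\mu hS_l^{\,\mu-h}S_s .
\]
This is \eqref{eq:general}, since $\binom\mu h\binom hb=\binom\mu b\binom{\mu-b}{\mu-h}$. Under the stated condition on $\tau$, Lemma~\ref{lem:soft} gives $S_l,S_s\le1$. Finally, $h=b$ and \eqref{eq:softhard} give \eqref{eq:main}.
\end{IEEEproof}

For integers $D\le N$ and $0\le t<J(N,D)$, we have $(N-t)^2-N(N-D)\ge1$ and hence $J(N,D)-t\ge1/(2N)$. So $\ell_l\le2n_l^2$, while \eqref{eq:main} is at most $2n^2\binom\mu b$ for every integer $t<\tau^*$. The bound $n^{O(\mu)}$ that follows from \eqref{eq:old} thus becomes $2^{\mu+1}n^2$. The choice $h=\mu$ recovers Lemma~\ref{lem:soft}, and intermediate values of $h$ trade radius for list size.

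\begin{example}
The first code in \cite[Table~I]{HW} has $\mu=93$, $n_l=11$, $\rho=9$ and $d=669$. Thus $\tau_J\approx421.2$, $b=74$ and $\tau^*\approx470.4$. For $t=469$, evaluating \eqref{eq:old} with the Johnson bound gives $163\cdot11^{19}\binom{93}{19}$. By \eqref{eq:main}, the list size is at most $326\binom{93}{19}$, which is smaller by a factor of about $3\cdot10^{19}$.
\end{example}

\begin{example}
Let $\C$ be the $n_l$-fold repetition of an RS code of length $\mu$ and dimension $k<\mu$. Then $\rho=\tau_l=n_l$, $b=\mu-k$ and $d=(b+1)n_l$. With $h=b+1$, Theorem~\ref{th:main} gives $S_\C(d)\le\binom\mu b/(b+1)$. Equality holds. Indeed, if $w$ is the repeated evaluation of $x^k$, then interpolation at any $k$ points gives $\binom\mu b$ distinct codewords at distance $bn_l$ from $w$.
\end{example}

Inequality \eqref{eq:general} also applies to the alphabet-dependent radius of \cite{HPW}. Let $|\Sigma|=q$ and $N=(1-1/q)n_l$, and suppose that $\rho=(1-\alpha^2)N$ with $\alpha>0$. By the $q$-ary version of the pair count, $L$ local codewords at average distance $e\le(1-\alpha)N$ from a word satisfy
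\[
\rho/L\ge\rho-2e+e^2/N\ge2\alpha\big((1-\alpha)N-e\big).
\]
Hence $S_{\C_i}((1-\alpha)N)\le\frac{1+\alpha}{2\alpha}$. The same argument applies to the shortened codes with $h=b$, with $N$ replaced by $Nd/\rho\ge bN$. At $\tau=\frac d\rho(1-\alpha)N$ we get $S_\C(\tau)\le\binom\mu b(\frac{1+\alpha}{2\alpha})^{\mu-b+1}$, so each list size in \eqref{eq:old} is replaced by a constant.

\subsection{List Decoding Algorithm}

By Lemma~\ref{lem:soft}, the weights of the local codewords in a repair set fit into the unit interval. Algorithm~\ref{alg} uses a single point of this interval to select local codewords in all repair sets at once. It takes a family $\mathcal B$ of $h$-subsets of $[\mu]$ such that every $b$-subset lies in some member. For $h=b$, these are all $b$-subsets.

\begin{algorithm}[t]
\KwData{Received word $w$, radius $t$, family $\mathcal B$}
\KwResult{All codewords within distance $t$ of $w$}
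\ForEach{$i\in[\mu]$}{
Find all $a\in\C_i$ with $\dH(a,w_i)<\tau_l$\;
Assign to them disjoint intervals $I_i(a)\subseteq[0,1)$ of length $1-\dH(a,w_i)/\tau_l$, closed on the left and open on the right\;}
\ForEach{$z$ that is $0$ or a left endpoint}{
For each $i$, let $y_i$ be the $a$ with $z\in I_i(a)$, or an erasure if there is none\;
\ForEach{$B\in\mathcal B$ that contains all erased indices}{
Shorten $\C$ with the values $y_i$, $i\notin B$, and list decode the rest of $w$ up to radius $t$\;}}
Return the codewords found within distance $t$ of $w$\;
\caption{Threshold List Decoder}\label{alg}
\end{algorithm}

\begin{theorem}[Threshold Decoding]\label{th:alg}
Let $b\le h\le\mu$ and $t<\min\{(b+1)\tau_l,J(hn_l,d)\}$. Then Algorithm~\ref{alg} is correct. It decodes $\mu$ local codes and at most $(1+\mu\ell_l)|\mathcal B|$ shortened codes, each below its Johnson radius.
\end{theorem}
\begin{IEEEproof}
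Let $\dH(c,w)\le t$. For uniform $z\in[0,1)$, the probability that $y_i\ne c_i$ is at most $\dH(c_i,w_i)/\tau_l$. The expected number of such indices is at most $t/\tau_l<b+1$, so some $z$ gives at most $b$ of them. Let $z'$ be the largest value tried by the algorithm with $z'\le z$. Every interval that contains $z$ also contains $z'$, so $z'$ gives at most $b$ such indices as well. They lie in some $B\in\mathcal B$, and $c$ is found for the pair $(z',B)$. There are at most $\mu\ell_l$ intervals, which gives the count.
\end{IEEEproof}

\subsection{Many Repair Sets}

When $d/n<\rho/n_l$ are fixed, $\binom\mu b$ is exponential in $\mu$. We now show that the list is much smaller near the Johnson radius. The reason is that every codeword, viewed as a real vector, has a large component in one subspace of dimension $O(\mu)$, regardless of $n_l$. The following lemma shows that this suffices for a bound of linear programming type.

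\begin{lemma}\label{lem:lp}
Let $M\ge3$ and $j\ge1$ be integers and $0<\lambda\le\sqrt{j/(4j+2M)}$. Let $\Pi$ be an orthogonal projection of rank at most $M$. Suppose that $v_1,\dots,v_L$ satisfy $\|v_a\|^2\le A$, $\|\Pi v_a\|=1$ and $\langle v_a,v_{a'}\rangle\le\lambda/2$ for $a\ne a'$. Then
\[
L\le\frac{2A}{\lambda}\binom{M+j}{j}.
\]
\end{lemma}
\begin{IEEEproof}
Let $Q_i$ be the Gegenbauer polynomials of the unit sphere in $\mathbb R^M$, with $Q_i(1)=1$. They satisfy
\[
(2i+M-2)\,zQ_i(z)=(i+M-2)Q_{i+1}(z)+iQ_{i-1}(z).
\]
Applying $Q_i$ entrywise to a Gram matrix of unit vectors in $\mathbb R^M$ gives a positive semidefinite matrix \cite{Schoenberg}. Put $p=Q_{j-1}+Q_j/(2\lambda)$. The coefficient of $Q_j$ in $zQ_{j-1}$ is at least $1/2$, and that of $Q_{j-1}$ in $zQ_j$ is at least $2\lambda^2$. Hence $(z-\lambda)p(z)$ is a nonnegative combination of the $Q_i$.

Let $G$ and $X$ be the Gram matrices of the $v_a$ and of the $\Pi v_a$, and let $F=p(X)$ entrywise. Write $\circ$ for the entrywise product. The matrices $F$, $X\circ F-\lambda F$ and $G-X$ are positive semidefinite. By the Schur product theorem, so is
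\[
G\circ F-\lambda F=(G-X)\circ F+(X\circ F-\lambda F).
\]
Its inner product with $F$ is therefore nonnegative, which gives
\[
\frac\lambda2\sum_{a,a'}F_{aa'}^2\le\sum_{a,a'}\Big(G_{aa'}-\frac\lambda2\Big)F_{aa'}^2\le LA\,p(1)^2 .
\]
The rows of $F$ are evaluations of polynomials of degree at most $j$ in $M$ variables, so $F$ has rank at most $\binom{M+j}j$. The claim follows from $\sum F_{aa'}^2\ge(\operatorname{tr}F)^2/\operatorname{rank}F$ and $\operatorname{tr}F=Lp(1)$.
\end{IEEEproof}

\begin{theorem}[Many Repair Sets]\label{th:many}
Let $\C$ be an LRC with $d/n<\rho/n_l$. Put $\theta=\tau_J/n$ and $\Delta=\min\{\theta,(\tau_l/n_l-\theta)/2\}$. For every integer $1\le j\le\mu$,
\[
\ell_\C\Big(\tau_J+\frac{\Delta^{5/2}}{10}\sqrt{j\,n\,n_l}\Big)\le\frac4{\Delta^2}\Big(\frac{7\mu}{j\Delta}\Big)^{j+1/2}.
\]
\end{theorem}
\begin{IEEEproof}
Note that $0<\Delta\le1/3$. The radius equals $(\theta+\gamma)n$ with $\gamma=\frac1{10}\Delta^{5/2}\sqrt{j/\mu}$. Let $\phi$ replace each symbol of a word by the corresponding unit vector in $\mathbb R^\Sigma$. For $c$ in the list of $w$, put
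\[
v_c=\big(\phi(c)-(1-\theta)\phi(w)\big)/\sqrt n .
\]
Then $\|v_c\|^2\le2$. For $c\ne c'$, the identity $d/n=2\theta-\theta^2$ gives
\[
\langle v_c,v_{c'}\rangle\le\theta^2+2(1-\theta)(\theta+\gamma)-d/n\le2\gamma .
\]

Call $a\in\C_i$ \emph{near} if $\dH(a,w_i)\le(\theta+\Delta)n_l$. This radius is at most $\tau_l-\Delta n_l$, so by Lemma~\ref{lem:soft} and \eqref{eq:softhard} each $\C_i$ has at most $1/\Delta$ near words. Let $U_i$ be spanned by $\phi(w_i)$ and by the $\phi(a)$ with $a$ near. Let $\Pi$ be the projection onto $U_1\oplus\dots\oplus U_\mu$. Its rank is at most $M=\lfloor2\mu/\Delta\rfloor$.

Consider $u_i=\phi(c_i)-(1-\theta)\phi(w_i)$. If $c_i$ is near, then $u_i\in U_i$ and $\|u_i\|\ge\theta\sqrt{n_l}$ by the triangle inequality. Otherwise,
\[
\langle u_i,\phi(w_i)\rangle=\theta n_l-\dH(c_i,w_i)<-\Delta n_l .
\]
In both cases, the projection of $u_i$ onto $U_i$ has norm at least $\Delta\sqrt{n_l}$. Thus $\|\Pi v_c\|\ge\Delta$.

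Apply Lemma~\ref{lem:lp} to the vectors $v_c/\|\Pi v_c\|$, with $A=2/\Delta^2$ and $\lambda=\sqrt{j\Delta/(6\mu)}$. Its hypotheses hold because $4j+2M\le6\mu/\Delta$ and $2\gamma/\Delta^2\le\lambda/2$. Finally, $\binom{M+j}j\le(\mathrm e(M+j)/j)^j\le(7\mu/(j\Delta))^j$.
\end{IEEEproof}

Fix $d/n<\rho/n_l$. For every constant $K$ and all large $\mu$, the list size at radius $\tau_J+K\sqrt{nn_l}$ is then polynomial in $\mu$. More generally, let $t=\tau_J+\gamma n\le(1-\varepsilon)\tau^*$ with $\gamma>0$. Using Theorem~\ref{th:many} with $j=\lceil100\gamma^2\mu/\Delta^5\rceil$ if this is at most $\mu$, and \eqref{eq:main} otherwise, we obtain
\begin{equation}\label{eq:log}
\log\ell_\C(t)=O\big(\gamma^2\mu\log(2/\gamma)+\log(\mu/\varepsilon)\big).
\end{equation}
Both statements have lower bounds of nearly the same form.

\begin{theorem}\label{th:lower}
Let $0<\delta<1$ and $\theta=1-\sqrt{1-\delta}$, and let $\rho\le n_l$ be arbitrary. There are nonlinear LRCs of distance at least $\delta n$ with the following list sizes.
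\begin{enumerate}
\item For all $\mu$ and $0<\gamma\le1-\theta$, at least $\lfloor\exp((1-\delta)\gamma^2\mu/4)\rfloor$ at radius $(\theta+\gamma)n$.
\item If $\theta$ is a dyadic rational, then for each $j\ge1$ and infinitely many $\mu$, at least $(\mu/2)^j$ at radius $\theta n+Kj\sqrt{nn_l}$. Here $K$ depends only on $\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given $F_1,\dots,F_L\subseteq[\mu]$, let the $a$-th codeword equal $a$ on the repair sets indexed by $F_a$ and $0$ elsewhere. Its weight is $n_l|F_a|$, the distances are $n_l|F_a\cup F_{a'}|$, and the local distance is $n_l$.

1) Put each index into each $F_a$ independently with probability $p=\theta+\gamma/2$. Then $2p-p^2\ge\delta+\frac34(1-\theta)\gamma$. By Hoeffding's inequality, each of the events $|F_a|>(\theta+\gamma)\mu$ and $|F_a\cup F_{a'}|<\delta\mu$ has probability at most $\exp(-(1-\delta)\gamma^2\mu/2)$. For $L\ge2$ there are fewer than $L^2$ such events, so for the stated $L$ all of them can be avoided.

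2) We use dual BCH codes. Write $\theta=|\mathcal A|/q_0$ with $q_0$ a power of two and $\mathcal A\subseteq\F_{q_0}$. Let $m$ be a large power of $q_0$, and let $\operatorname{Tr}\colon\F_m\to\F_{q_0}$ be the trace. For each of the $m^j$ monic polynomials $f\in\F_m[x]$ of degree $2j+1$ with only odd powers, put $F_f=\{x\in\F_m:\operatorname{Tr}f(x)\in\mathcal A\}$.

A nontrivial linear combination of two such polynomials $f\ne f'$ has odd degree at most $2j+1$. By Weil's bound \cite[Thm.~5.38]{LN}, its nontrivial additive character sums are at most $2j\sqrt m$ in absolute value. By Fourier inversion, $(\operatorname{Tr}f,\operatorname{Tr}f')$ takes each value $m/q_0^2\pm2j\sqrt m$ times. With $E=2jq_0^2\sqrt m$, we get $|F_f|\le\theta m+E$ and $|F_f\cup F_{f'}|\ge\delta m-E$. Now add the same $u=\lceil E/(1-\delta)\rceil$ new indices to every set, and let $\mu=m+u\le2m$. All unions have size at least $\delta\mu$, and all sets have size at most $\theta\mu+O(j\sqrt\mu)$.
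\end{IEEEproof}

So the first term of \eqref{eq:log} is tight up to the factor $\log(2/\gamma)$. For dyadic $\theta$ and $n_l\le\mu^{O(1)}$, the order $\sqrt{nn_l}$ of the gain over the Johnson radius is best possible for polynomial lists.

\subsection{Asymptotic Behavior}

We turn to the scaling of \cite{HW}, in which $n_l$ grows while $\rho/n_l$ and $d/n_l$ are fixed. We assume $\rho<n_l$ and $n_l\nmid d$. This includes all optimal LRCs with $r>1$ and $r\mid k$, since these have $d\equiv\rho\pmod{n_l}$. All radii are taken to be fixed multiples of $n_l$. Let $\Lambda(\mu,t)$ be the supremum of $\ell_\C(t)$ over all $n_l$, all alphabets, and all LRCs with these ratios and $\mu$ repair sets. Our lower bounds come from one construction.

\begin{lemma}\label{lem:build}
Let $L\ge2$ and $\xi>0$, and let $R_1,\dots,R_\mu$ be random subsets of $[L]$. Write $p_i(a)=\Pr[a\in R_i]$ and $p_i(a,a')=\Pr[R_i\cap\{a,a'\}\ne\emptyset]$. Suppose that for all $a\ne a'$ each $p_i(a,a')$ is either $0$ or at least $\rho/n_l+\xi$, and that
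\[
\sum_ip_i(a,a')\ge\frac d{n_l}+\xi,\qquad\sum_ip_i(a)\le\frac t{n_l}-\xi .
\]
If $n_l>2(\mu/\xi)^2\ln(2\mu L^2)$, then some LRC has $\ell_\C(t)\ge L$. If also $n_l\ge2L/\xi$, it can be chosen linear over any sufficiently large field, and optimal if $d\equiv\rho\pmod{n_l}$.
\end{lemma}
\begin{IEEEproof}
For each position of $H_i$, draw an independent copy of $R_i$. Let $E_a$ be the set of positions whose copy contains $a$. By Hoeffding's inequality and a union bound, there is an outcome in which all $|E_a\cap H_i|$ and $|(E_a\cup E_{a'})\cap H_i|$ are within $\xi n_l/(2\mu)$ of their means. Then $|E_a|\le t$. Each union $E_a\cup E_{a'}$ has size at least $d+\xi n_l/2$, and it meets each $H_i$ in no position or in at least $\rho+\xi n_l/2$ positions. The words that equal $a$ on $E_a$ and $0$ elsewhere prove the first claim.

For the linear code, let $W$ be an $L\times n$ matrix whose row $W_a$ is supported on $E_a$. Over a large field, we can choose its entries so that a minor vanishes only if it vanishes identically. By K\H{o}nig's theorem, the rank of each submatrix is then the least number of rows and columns that cover its nonzero entries.

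Let $\lambda\ne0$ satisfy $\sum_a\lambda_a=0$, so that its support $A$ has at least two elements. Let $Z$ be the set of zeros of $\lambda W$ inside $\bigcup_{a\in A}E_a$. Take a smallest cover $A'\cup Z'$ of the $A\times Z$ submatrix. Suppose that $Z'\ne Z$. The columns in $Z\setminus Z'$ are nonzero, are supported on $A'$, and have rank at least $|A'|$. This forces $\lambda$ to vanish on the nonempty set $A'$, a contradiction. Hence $Z'=Z$, and $|Z|\le L\le\xi n_l/2$. It follows that $\C_0=\{\lambda W:\sum_a\lambda_a=0\}$ has distance at least $d$ and local distance at least $\rho$. Its $L$ codewords $W_a-W_1$ are within distance $t$ of $-W_1$.

It remains to enlarge $\C_0$ when $d=mn_l+\rho$. For a linear code $V$, let $V(S)$ be the subcode supported on $S$. Suppose that $V_0\subseteq V$ has distance at least $D$, and that $\dim V_0+\dim V(S)<\dim V$ whenever $|S|=D-1$. Over a large field, some vector of $V$ avoids all the spaces $V_0+V(S)$, and adding it to $V_0$ keeps the distance at least $D$.

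Use this step first to enlarge each local code of $\C_0$ to an $[n_l,r,\rho]$ MDS code, and let $V$ be the direct sum of these codes. For $|S|=d-1$, we have
\[
\dim V(S)=\sum_i\big(|S\cap H_i|-\rho+1\big)_+\le mr .
\]
Indeed, this is clear if at most $m$ terms are positive, and otherwise the sum is at most $|S|-(m+1)(\rho-1)=mr$. So $\C_0$ can be enlarged inside $V$ to dimension $(\mu-m)r$, where \eqref{eq:singleton} is an equality.
\end{IEEEproof}

For a fixed number of repair sets, neither the radius in \eqref{eq:main} nor the order of the bound can be improved.

\begin{theorem}[Fixed Number of Repair Sets]\label{th:fixed}
Fix $\mu\ge d/\rho$, $\rho/n_l<1$ and a non-integer $d/n_l$.
\begin{enumerate}
\item As $\varepsilon\to0$, $\Lambda(\mu,(1-\varepsilon)\tau^*)=\Theta(1/\varepsilon)$, also when only linear LRCs are allowed.
\item For fixed $t/n_l>\tau^*/n_l$ and large $n_l$, there are LRCs with $\ell_\C(t)=2^{\Omega(n)}$ and linear LRCs with $\ell_\C(t)=\Omega(n)$.
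\end{enumerate}
The linear codes can be chosen optimal if $d\equiv\rho\pmod{n_l}$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:taustar}, there are $s\in\{b,b+1\}$ and $0<p_0<1$ with $\tau^*=sp_0n_l$ and $2p_0-p_0^2=\max\{\rho,d/s\}/n_l$. We apply Lemma~\ref{lem:build} with $R_i=\emptyset$ for $i>s$.

1) The upper bound is \eqref{eq:main}. For the lower bound, let $p=(1-2\varepsilon)p_0$ and $L=\lfloor p_0(1-p_0)/(5\varepsilon)\rfloor$. For $i\le s$, let $R_i$ be a uniform subset of size $m$, where $m\in\{\lfloor pL\rfloor,\lceil pL\rceil\}$ is random with mean $pL$. Then $p_i(a)=p$. Since $m$ has variance at most $1/4$,
\begin{align*}
p_i(a,a')&=2p-\frac{\E[m(m-1)]}{L(L-1)}\\
&\ge2p-p^2+\frac{p(1-p)L-1/4}{L(L-1)} .
\end{align*}
The last term is at least $(5-o(1))\varepsilon$, and $2p-p^2\ge2p_0-p_0^2-4\varepsilon$. So for small $\varepsilon$ the lemma applies with some $\xi>0$.

2) Choose $p_0<p<1$ with $spn_l<t$. For $i\le s$, let $R_i$ contain each element independently with probability $p$. The lemma applies with a constant $\xi$ that does not depend on $L$.
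\end{IEEEproof}

For linear codes, part 2) shows that lists are unbounded beyond $\tau^*$. We do not prove that they are superpolynomial.

Now let $\mu$ grow, with the ratios still fixed. The bound \eqref{eq:main} is then of order $\mu^b$, but the true exponent depends on the radius. Put $\tau^{(0)}=0$. For $j\ge1$, let $\tau^{(j)}$ be the minimum of $ue+vf$ over integers $u\ge j$, $v\ge0$ and reals $e\in[\rho,n_l]$, $f\in[\tau_l,n_l]$ with
\begin{equation}\label{eq:threshold}
2(ue+vf)-\frac{(j-1)e^2+vf^2}{n_l}\ge d .
\end{equation}
These thresholds are nondecreasing and $\tau^{(j)}\ge j\rho$. The next theorem therefore covers all but finitely many radii below $\tau^*$.

\begin{theorem}[Exponent of the List Size]\label{th:exp}
Fix $\rho/n_l<1$, a non-integer $d/n_l$, and $t/n_l$ with $\tau^{(j)}<t<\min\{\tau^{(j+1)},\tau^*\}$. Then $\Lambda(\mu,t)=\Theta(\mu^j)$ as $\mu\to\infty$. The lower bound holds for linear LRCs with $n_l$ polynomial in $\mu$, and for optimal ones if $d\equiv\rho\pmod{n_l}$.
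\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} The case $j=0$ is trivial. For $j\ge1$, take a minimizer $(u,v,e,f)$ for $\tau^{(j)}$. The left side of \eqref{eq:threshold} is strictly increasing in $e$, and also in $f$ if $v\ge1$. If neither can be increased, it is a multiple of $n_l$ and so differs from $d$. After a small increase, we may thus assume that $e>\rho$, $f>\tau_l$, $ue+vf<t$, and that \eqref{eq:threshold} is strict.

Choose $u$-subsets $F_1,\dots,F_L$ of $[\mu-v]$ greedily so that any two share fewer than $j$ elements. Each choice rules out at most $\binom uj\binom{\mu-v-j}{u-j}$ subsets, so we can take $L=\lceil\binom{\mu-v}j/\binom uj^2\rceil$. Let $R_i$ contain each $a$ independently, with probability $e/n_l$ if $i\in F_a$, $f/n_l$ if $i>\mu-v$, and $0$ otherwise. Every nonzero $p_i(a,a')$ is at least $e/n_l$ or equals $2f/n_l-(f/n_l)^2$, and both values exceed $\rho/n_l$. Moreover, $n_l\sum_ip_i(a,a')$ is at least the left side of \eqref{eq:threshold}. Lemma~\ref{lem:build} applies with a constant $\xi$.

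\emph{Upper bound.} Let $0<\xi\le\rho/(4n_l)$ be a constant to be chosen below, and let $w$ have a nonempty list. Call $i$ \emph{clean} if $w_i$ is within distance $\xi n_l$ of some $z_i\in\C_i$, and \emph{dirty} otherwise. There are at most $t/(\xi n_l)=O(1)$ dirty indices. Form $w'$ from $w$ by replacing $w_i$ with $z_i$ for all clean $i$.

For $c$ in the list, let $B(c)$ be the set of clean $i$ with $c_i\ne z_i$, and let $u=|B(c)|$. Each such $i$ has $\dH(c_i,w_i)\ge\rho/2$. Hence $u\le2t/\rho$ and $\dH(c,w')\le t(1+2\xi n_l/\rho)$.

First consider the codewords with $u\le j$. Enlarge each $j$-subset of $[\mu]$ to a set of constant size at least $d/\rho$ that contains all dirty indices, and shorten $\C$ with the values $z_i$ outside this set. Every codeword with $u\le j$ lies in one of these $\binom\mu j$ codes. By \eqref{eq:main}, each code contributes $O(1)$ codewords to the list.

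Now consider $u\ge j+1$. Let $K(c)$ consist of $j$ indices of $B(c)$ with the largest $\dH(c_i,z_i)$. Let $V(c)$ be the set of dirty $i$ with $\dH(c_i,w_i)>\tau_l-\xi n_l$. Since $\tau_l\ge\rho/2$, its size $v$ is at most $4t/\rho$. For every other dirty $i$, there are at most $1/\xi$ possibilities for $c_i$, by Lemma~\ref{lem:soft} and \eqref{eq:softhard}. Classify the codewords by $u$, $K(c)$, $V(c)$ and these local values. There are $O(\mu^j)$ classes, so it suffices to show that each has size $O(1)$.

Take a class with $L$ members and sets $K$ and $V$. Let $e$ be the average of $\dH(c_i,w'_i)$ over its members $c$ and over $i\in B(c)$. Let $f$ be the corresponding average over $i\in V$, with $f=\tau_l$ if $V=\emptyset$. Then
\begin{equation}\label{eq:range}
\begin{gathered}
\rho\le e\le n_l,\qquad\tau_l-\xi n_l\le f\le n_l,\\
ue+vf\le t(1+2\xi n_l/\rho).
\end{gathered}
\end{equation}
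Let $p_x$ be the fraction of members that differ from $w'$ in position $x$. The $p_x$ sum to $ue$ over the clean repair sets, to at least $je$ over those in $K$, and to $vf$ over those in $V$. All members coincide on the other dirty repair sets. By \eqref{eq:pairs}, $d(1-1/L)\le\sum_x(2p_x-p_x^2)$, where $x$ ranges over the clean repair sets and those in $V$. Cauchy--Schwarz on $K$ and on $V$ gives
\[
d\Big(1-\frac1L\Big)\le2(ue+vf)-\frac{je^2+vf^2}{n_l}.
\]

For some $\xi>0$, the right side is at most $d-\xi n_l$ for all $(u,v,e,f)$ that satisfy \eqref{eq:range} and the above bounds on $u$ and $v$. Otherwise, let $\xi\to0$ and pass to a subsequence on which $u,v$ are constant and $e/n_l,f/n_l$ converge. The limit satisfies \eqref{eq:threshold} for $j+1$ and has $ue+vf\le t$, which contradicts $t<\tau^{(j+1)}$. With this $\xi$, we get $L\le d/(\xi n_l)=O(1)$.
\end{IEEEproof}

\begin{example}
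Take the ratios $n_l:\rho:d=21:14:35$ of \cite[Example~1]{HW}, and measure radii in units of $n_l/21$. Then $b=2$, $\tau^*\approx24.85$, $\tau^{(1)}=17.5$ and $\tau^{(2)}\ge28$. The largest list size of optimal LRCs is therefore $\Theta(1)$ for $t<17.5$ and $\Theta(\mu)$ for $17.5<t<\tau^*$. Beyond $\tau^*$ it is unbounded, already for $\mu=3$.
\end{example}

\section{Decoder for Tamo--Barg LRCs}

\subsection{Tamo--Barg Codes}

Identify the positions with distinct elements of $\F_q$, and let $g\in\F_q[x]$ have degree $n_l$ and be constant on each $H_i$. For $r\mid k$, the Tamo--Barg code \cite{TB} consists of the evaluations of all polynomials
\[
f(x)=\sum_{i=0}^{r-1}\sum_{j=0}^{k/r-1}u_{ij}\,x^ig(x)^j,\qquad u_{ij}\in\F_q .
\]
It is an optimal LRC with $d=(\mu-k/r)n_l+\rho$. Its local codes are RS codes of distance $\rho$. Since $\deg f\le n-d$, it lies in an RS supercode of distance $d$.

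\subsection{List Decoding Tamo--Barg LRCs}

\begin{theorem}\label{th:tb}
Let $\C$ be a Tamo--Barg code over any field $\F_q$, with $d\le\mu\rho$.
\begin{enumerate}
\item For every $t<\tau^*$, it can be list decoded deterministically in time $\binom\mu b(nq)^{O(1)}$.
\item Fix $d/n<\rho/n_l$ and $K>0$. For any $\mu$ and every $t<\min\{\tau_J+Kn_l\log n,\ \tau^*\}$, it can be list decoded in randomized time $(nq)^{O(1)}$, with failure probability at most $\mathrm e^{-n}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The algorithm of \cite{GS99} list decodes an RS code of length $N$ and distance $D$ from any $t<J(N,D)$ errors in time $(Nq)^{O(1)}$. This handles the local codes. We shorten the supercode as in \cite{HW}. If $f$ is prescribed on a set $P$ of more than $n-d$ points, it is found by interpolation. Otherwise,
\[
f=f_0+f_1\prod_{\alpha\in P}(x-\alpha),\qquad\deg f_1\le n-|P|-d,
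\]
where $f_0$ is the interpolation polynomial. Subtracting $f_0$ from the received word and dividing by the product preserves the error positions outside $P$. This leaves an RS code of length $n-|P|$ and distance $d$. Candidates outside $\C$ are discarded by linear algebra. Part 1) now follows from Theorem~\ref{th:alg} with $h=b$.

For part 2), let $\theta=\tau_J/n$ and $u=\lceil2K\theta^{-2}\log n\rceil$. Note that $\mu-b=\Omega(\mu)$. If $u>(\mu-b)/2$, then $\mu=O(\log n)$ and part 1) applies. Otherwise, put $h=\mu-u$. For $d<N\le n$, we have
\[
-\frac{\partial J(N,d)}{\partial N}=\frac{(1-\sqrt{1-d/N})^2}{2\sqrt{1-d/N}}\ge\frac{\theta^2}2,
\]
so $J(hn_l,d)\ge\tau_J+Kn_l\log n$. Further,
\[
\Gamma:=\frac{\binom\mu b}{\binom hb}=\frac{\binom\mu u}{\binom{\mu-b}u}\le\Big(\frac{2\mu}{\mu-b}\Big)^u=n^{O(1)} .
\]
A uniform $h$-subset contains a given $b$-subset with probability $1/\Gamma$. Hence $\lceil(\mu+n)\Gamma\rceil$ independent $h$-subsets form a valid family $\mathcal B$, except with probability at most $2^\mu\mathrm e^{-\mu-n}\le\mathrm e^{-n}$. Theorem~\ref{th:alg} completes the proof.
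\end{IEEEproof}

For $q=n^{O(1)}$, part 1) runs in polynomial time whenever $\mu=O(\log n)$ or $d/\rho=O(1)$, in every characteristic. For large $\mu$, the gain $n_l\log n$ in part 2) is smaller than the gain $\sqrt{nn_l}$ of Theorem~\ref{th:many}. We leave open whether the latter can be reached in polynomial time over all fields.

\begin{thebibliography}{99}
\bibitem{GHSY} P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.
\bibitem{KPLK} G.~M. Kamath, N.~Prakash, V.~Lalitha, and P.~V. Kumar, ``Codes with local regeneration,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2013.
\bibitem{TB} I.~Tamo and A.~Barg, ``A family of optimal locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.
\bibitem{Johnson} S.~Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~3, 1962.
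\bibitem{GS99} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.
\bibitem{HW} L.~Holzbaur and A.~Wachter-Zeh, ``List decoding of locally repairable codes,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2018, arXiv:1801.04229.
\bibitem{HPW} L.~Holzbaur, S.~Puchinger, and A.~Wachter-Zeh, ``Error decoding of locally repairable and partial MDS codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~3, 2021, arXiv:1909.10553.
\bibitem{BCPZZ} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.
\bibitem{Jer} F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.
\bibitem{AGG} O.~Alrabiah, R.~Goyal, and V.~Guruswami, ``Combinatorial limitations of list-decoding Reed--Solomon codes,'' arXiv:2611.07607, 2026.
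\bibitem{GS02} V.~Guruswami and M.~Sudan, ``Decoding concatenated codes using soft information,'' in \emph{IEEE Conf. Computational Complexity}, 2002.
\bibitem{Forney} G.~D. Forney, ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, 1966.
\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, 1977.
\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol.~14, no.~1, 1978.
\bibitem{GRS} O.~Goldreich, R.~Rubinfeld, and M.~Sudan, ``Learning polynomials with queries: The highly noisy case,'' \emph{SIAM J. Discrete Math.}, vol.~13, no.~4, 2000.
\bibitem{Schoenberg} I.~J. Schoenberg, ``Positive definite functions on spheres,'' \emph{Duke Math. J.}, vol.~9, 1942.
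\bibitem{LN} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge Univ. Press, 1997.
\end{thebibliography}

\end{document}
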